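# A Sharp Additive Approximation Threshold for Promotion Optimization with Substitutes and a Postpromotion Dip

Claude

*Autonomous unpublished manuscript*

**Abstract.** A promotion takes sales from substitutable items today and from the promoted item later. Cohen, Kalas, and Perakis (2021) approximate the resulting planning problem within a factor $1/R$, where $R$ is the fraction of demand that survives the worst postpromotion dip. We study how far this guarantee can be improved for substitutes with nonnegative additive cross-item effects and no business rules.

For a fixed dip profile $\mathbf g$, let $\psi(\mathbf g)$ be the least average dip loss of a single item that is promoted half of the time. We give a polynomial-time method whose additive error is at most $\psi(\mathbf g)$ times the profit exposed to the dip, and we prove that every smaller constant is NP-hard. This exact threshold holds when demand may include a dip-free own-price term and deeper discounts do not lower the exposed profit. In the original multiplicative model, the best polynomial-time ratio is $1+\psi(\mathbf g)+O((1-R)^2)$ as $R\to1$. Hence, for weak dips, the excess $1/R-1$ can be divided by four, and by six when memory lasts two periods. Neither factor can be improved for the worst profile. The lower bounds use the recent Unique Games Theorem.

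**Keywords:** promotions • dynamic pricing • supermodularity • hardness of approximation

## 1. Introduction

A category manager who schedules promotions faces two interactions. A discount draws customers away from competing brands. It also leads customers to stockpile, which lowers the item's sales in later weeks. Cohen et al. (2021) combine both effects in the promotion optimization problem for multiple items (Multi-POP).

Their method, $App(2)$, captures additive cross-item effects exactly. With substitutes, two prices, and no business rules, it can be solved as a linear program (their Theorem 2). Its remaining error comes from the dip. Suppose that a promotion multiplies demand $m$ periods later by at least $g_m$, and let $R=\prod_m g_m$. Their Corollary 3 bounds the optimal profit by $1/R$ times the profit of $App(2)$, and they note that this bound is asymptotically tight for that method.

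In this paper, we ask how much of this loss is unavoidable for any efficient method. The answer comes from a problem with one item. Suppose that the item must be promoted in half of the periods, and that each promotion earns one unit before the dip is applied. Let $\psi(\mathbf g)$ be the smallest possible loss per period. We show that $\psi(\mathbf g)$ is the additive approximation threshold for a whole category, with many items, arbitrary price ladders, and seasonality.

### 1.1. Contributions

Our results concern substitutes without business rules, under Assumption 1 below.

- **We improve the performance bound.** For fixed memory, we obtain in polynomial time an additive error of $\psi(\mathbf g)A$, where $A$ is the profit exposed to the dip. We also obtain the ratio $1+\psi(\mathbf g)/R\le 1+(1-\sqrt R)/(2R)$ (Theorem 1).
- **We prove a matching lower bound for every profile.** No constant below $\psi(\mathbf g)$ is achievable unless P = NP, even with two prices (Theorem 2). This holds for dips of any strength. The hard instances use an own-price demand term that the dip does not affect.
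- **We determine the best ratio to first order in the original model.** Without that extra term, the ratio $1+\psi(\mathbf g)-40(1-R)^2$ is NP-hard whenever it exceeds one (Theorem 3). This bound is informative only for weak dips.
- **We evaluate the threshold.** We compute $\psi$ for two periods of memory, find its supremum for each $R\ge1/e$, and characterize the profiles for which it is zero (Proposition 1).

### 1.2. Literature Review

We draw on promotion planning, discrete optimization, and hardness of approximation.

**1.2.1. Promotion Planning.** The bound $1/R$ originates in the single-item analysis of Cohen et al. (2017). Ito and Fujimaki (2016) use supermodularity and network flows to price substitutes. Cohen-Hillel et al. (2023) prove strong NP-hardness under a different, peak-end demand model. He and Tawarmalani (2024) develop exact formulations and identify polynomially solvable cases with several price levels and historical effects. Our zero-error cases may overlap with theirs. To our knowledge, earlier work gives no approximation threshold in terms of the dip.

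**1.2.2. Discrete Optimization.** Our relaxation doubles the variables to obtain a supermodular objective. This device comes from roof duality and its generalizations (Hammer et al. 1984, Kolmogorov 2012). We add a rounding scheme that acts on whole periods and show that its error is optimal.

**1.2.3. Hardness of Approximation.** The Unique Games Conjecture of Khot (2002) is proved in a recent preprint (OpenAI 2026). Readers who prefer not to rely on that preprint may read our lower bounds as conditional on the conjecture. Our reduction uses the long-code test and decoding of Khot et al. (2007), the Majority Is Stablest theorem of Mossel et al. (2010), and a rotation argument of Kindler and O'Donnell (2012). Raghavendra (2008) and Kumar et al. (2011) show that relaxation gaps govern the approximability of broad classes of constraint satisfaction problems. Those results do not evaluate the threshold studied here.

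**1.2.4. Structure of the Paper.** Section 2 presents the model, Section 3 the algorithm, and Section 4 the lower bounds. Section 5 evaluates the threshold, and Section 6 concludes. Three proofs appear in the appendix.

## 2. Problem Formulation

There are $N$ items and $T$ periods. The price $p_t^i$ of item $i$ in period $t$ belongs to a finite ladder $Q_t^i$, whose largest element is the regular price $q^0$. We set $p_t^i=q^0$ for $t\le0$ and call $\mathbf p=(p_t^i)$ a *calendar*. The unit cost is $c_t^i$, and demand is

$$d_t^i=f_t^i(p_t^i)\,D_t^i(\mathbf p)+\sum_{j=1}^N H_t^{ji}(p_t^j),\qquad D_t^i(\mathbf p)=\prod_{m=1}^M g_m^i(p_{t-m}^i).\tag{1}$$

All functions are given by tables of rational numbers. The term $H_t^{ii}$ represents customers who respond to the price but do not stockpile. Model (1) is a special case of the additively separable model (8) of Cohen et al. (2021). We call an instance *pure* if $H_t^{ii}\equiv0$ for all $i,t$. Pure instances are those of their multiplicative model (10).

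Define

$$a_t^i(q)=(q-c_t^i)f_t^i(q),\qquad C_t(\mathbf p_t)=\sum_{i,j}(p_t^i-c_t^i)H_t^{ji}(p_t^j).$$

The problem is to maximize

$$MPOP(\mathbf p)=\sum_{i,t}a_t^i(p_t^i)D_t^i(\mathbf p)+\sum_t C_t(\mathbf p_t).$$

We denote the optimal value by $OPT$. The *exposed profit* is $A=\sum_{i,t}\max_{q\in Q_t^i}a_t^i(q)$. It is the most that the first sum could earn if there were no dip.

### 2.1. Assumptions

**Assumption 1.**

(a) *Prices are at least costs, the functions $f_t^i$ and $H_t^{ji}$ are nonnegative, and $H_t^{ji}$ is nondecreasing for $j\ne i$.*

(b) *Each $g_m^i$ is nondecreasing, takes values in $(0,1]$, and satisfies $g_m^i(q^0)=1$.*

(c) *Each $a_t^i$ is nonincreasing on $Q_t^i$.*

For pure instances satisfying (a) and (b), part (c) is without loss of generality. If $q'>q$ and $a_t^i(q')\ge a_t^i(q)$, then raising $p_t^i$ from $q$ to $q'$ decreases no term of the objective. We may therefore delete $q$ from $Q_t^i$.

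### 2.2. The Dip Profile

A *profile* is a vector $\mathbf g\in(0,1]^M$, taken to be rational in all computational statements. An instance *obeys* $\mathbf g$ if $g_m^i(q)\ge g_m$ for all $i,m,q$. We write

$$R=\prod_m g_m,\qquad \delta=1-R,\qquad \delta_m=1-g_m,\qquad \Lambda=\sum_m\delta_m.$$

These quantities satisfy $\delta\le\Lambda\le\ln(1/R)\le\delta/R$.

For a binary sequence $x$, the dip loss in period $t$ is

$$\ell_t(x)=x_t\Big(1-\prod_{m=1}^M g_m^{\,x_{t-m}}\Big).$$

We define

$$\psi(\mathbf g)=\min\Big\{\mathbb E\,\ell_0(x):\ (x_t)_{t\in\mathbb Z}\text{ is a stationary binary process with }\mathbb E x_0=\tfrac12\Big\}.\tag{2}$$

Problem (2) is a linear program in the distribution of $(x_0,\dots,x_{-M})$. Its constraints are that $\mathbb Ex_0=1/2$ and that the first $M$ and last $M$ coordinates have the same law. Every such distribution extends to a stationary Markov process of order $M$.

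Independent fair coins are feasible in (2). Because $(1+g_m)/2\ge\sqrt{g_m}$, they give

$$\psi(\mathbf g)\le\frac12\Big(1-\prod_m\frac{1+g_m}{2}\Big)\le\frac{1-\sqrt R}{2}.\tag{3}$$

## 3. Solution Approach

### 3.1. A Relaxation with Two Calendars

We optimize two calendars together and charge each one for the dip caused by the other:

$$Z(\mathbf p,\mathbf r)=\frac12\sum_{i,t}\Big[a_t^i(p_t^i)D_t^i(\mathbf r)+a_t^i(r_t^i)D_t^i(\mathbf p)\Big]+\frac12\sum_t\Big[C_t(\mathbf p_t)+C_t(\mathbf r_t)\Big].$$

Let $Z^*$ be the maximum of $Z$. Because $Z(\mathbf p,\mathbf p)=MPOP(\mathbf p)$, we have $Z^*\ge OPT$.

**Lemma 1.** *Under Assumption 1, a maximizer $(\mathbf p^-,\mathbf p^+)$ of $Z$ with $\mathbf p^-\le\mathbf p^+$ can be found in polynomial time.*

**Proof.** Order the pairs by setting $(\mathbf p,\mathbf r)\preceq(\mathbf p',\mathbf r')$ if $\mathbf p\ge\mathbf p'$ and $\mathbf r\le\mathbf r'$. This makes the domain a product of chains.

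Consider a product of nonnegative functions of distinct coordinates that are all nondecreasing or all nonincreasing. Its mixed second differences are nonnegative, so it is supermodular (Topkis 1978).

In the order $\preceq$, the factors of $a_t^i(p_t^i)D_t^i(\mathbf r)$ are all nondecreasing. Those of $a_t^i(r_t^i)D_t^i(\mathbf p)$ are all nonincreasing. The two factors of each term of $C_t$ with $j\ne i$ move in the same direction, and the terms with $j=i$ depend on one coordinate. Thus, $Z$ is supermodular. Encoding each price by its threshold indicators turns the maximization into submodular minimization over a ring family, which takes polynomial time (Schrijver 2000).

If $(\mathbf p,\mathbf r)$ is optimal, then so is $(\mathbf r,\mathbf p)$. The join of two maximizers of a supermodular function is a maximizer. Here, the join is $(\min\{\mathbf p,\mathbf r\},\max\{\mathbf p,\mathbf r\})$. □

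### 3.2. Rounding Scheme

For $x\in\{0,1\}^T$, define the calendar $\mathbf p(x)$ as follows. In period $t$, all items follow $\mathbf p^-$ if $x_t=1$, and all items follow $\mathbf p^+$ otherwise.

The profit in period $t$ depends only on $x_{t-M},\dots,x_t$. Dynamic programming with $2^M$ states per period therefore finds the best $x$. We return the corresponding calendar and denote its profit by $ALG$.

### 3.3. Performance Bound

**Theorem 1.** *Consider an instance without business rules that satisfies Assumption 1 and obeys $\mathbf g$. The method runs in time $2^M$ times a polynomial in the input size, and*

$$OPT-ALG\le\psi(\mathbf g)\,A,\qquad OPT\le\Big(1+\frac{\psi(\mathbf g)}{R}\Big)ALG.$$

**Proof.** Draw $x$ from a process that attains (2). Each $x_t$ is a fair bit, so the expected value of each $C_t$ under $\mathbf p(x)$ equals its contribution to $Z^*$.

Fix $i,t$, and let $B_t^i=a_t^i(p_t^{-,i})D_t^i(\mathbf p^+)$. Consider the term $a_t^iD_t^i$ under $\mathbf p(x)$.

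- If $x_t=0$, the term is at least $a_t^i(p_t^{+,i})D_t^i(\mathbf p^-)$, because $\mathbf p(x)\ge\mathbf p^-$.
- If $x_t=1$, the term is at least $B_t^i\prod_m g_m^{x_{t-m}}$. Indeed, replacing a price of $\mathbf p^+$ by that of $\mathbf p^-$ at lag $m$ multiplies $D_t^i$ by at least $g_m$.

The expectation of this term is therefore at least

$$\tfrac12\,a_t^i(p_t^{+,i})D_t^i(\mathbf p^-)+B_t^i\big(\tfrac12-\mathbb E\,\ell_t(x)\big).\tag{4}$$

Let $B=\sum_{i,t}B_t^i$. Summing gives $ALG\ge Z^*-\psi(\mathbf g)B$. The first claim follows from $B\le A$. The second follows from $ALG\ge MPOP(\mathbf p^-)\ge RB$. □

The next result allows long memory and item-specific profiles. Discard the irrelevant lags $m\ge T$, and let $\underline R=\min_i\prod_m\min_q g_m^i(q)$. This is the parameter of Corollary 3 in Cohen et al. (2021) when there are no business rules.

**Corollary 1.** *Under Assumption 1 and without business rules, the ratio*

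$$\min\Big\{1+\frac{1-\sqrt{\underline R}}{2\underline R},\ \frac1{\sqrt{\underline R}}\Big\}$$

*is achievable in polynomial time, even when $M$ is part of the input.*

**Proof.** Let the $x_t$ be independent fair coins, and apply (3) and (4) with each item's own profile. The expected profit is at least $Z^*-(1-\sqrt{\underline R})B/2$. Each term of the profit is a product of functions of distinct coins, so the method of conditional expectations attains this value in polynomial time. Return the better of the resulting calendar and $\mathbf p^-$. The two bounds follow from $MPOP(\mathbf p^-)\ge\underline RB$ and $B\le2Z^*$. □

## 4. Lower Bounds

We next show that the additive bound of Theorem 1 is optimal and that its ratio is optimal to first order. Both results use instances with two prices and no business rules that satisfy Assumption 1. All items have the same dip, given by $\mathbf g$.

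**Theorem 2.** *Fix a profile $\mathbf g$ and $0<\varepsilon<\psi(\mathbf g)$. In model (1), it is NP-hard to find a calendar with profit at least $OPT-(\psi(\mathbf g)-\varepsilon)A$.*

**Theorem 3.** *Fix a profile $\mathbf g$ with $\psi(\mathbf g)>40(1-R)^2$. For pure instances, it is NP-hard to approximate $OPT$ within the ratio $1+\psi(\mathbf g)-40(1-R)^2$.*

The idea is to hide a calendar that promotes half of the active items in every period and loses nothing to the dip. If no such calendar is hidden, substitution pushes groups of items to be promoted together or not at all. Each group then faces the single-item problem (2). A suitable reward per promotion makes a frequency of one half optimal in that problem.

We use three lemmas. The first identifies the reward. From now on, we write $\psi=\psi(\mathbf g)$.

**Lemma 2.** *There are a rational $\lambda\in[0,2\delta]$ and a constant $b$, both depending only on $\mathbf g$, such that every binary sequence $x$ and every $T$ satisfy*

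$$\frac1T\sum_{t=1}^T\big(\lambda x_t-\ell_t(x)\big)\le\frac\lambda2-\psi+\frac bT.$$

The proof is in the appendix.

### 4.1. An Auxiliary Problem

A *unique game* consists of a bipartite graph $(U,V,E)$, a label set $[k]$, and a permutation $\pi_{uv}$ of $[k]$ for each edge. A labeling $\sigma$ satisfies the edge $uv$ if $\sigma(v)=\pi_{uv}(\sigma(u))$. The value of the game is the largest fraction of edges that one labeling satisfies. We discard isolated vertices.

**Unique Games Theorem** (OpenAI 2026, Theorem 1.1). *For every $\gamma\in(0,1/2)$, there is a $k$ for which it is NP-hard to distinguish games of value at least $1-\gamma$ from games of value at most $\gamma$.*

Fix a horizon $T$ and an integer $n\ge2$, and set $\rho=1-2/n^2$. Given a game, create one item $i=(v,\xi,t)$ for each $v\in V$, $\xi\in\{-1,1\}^k$, and $t\in[T]$. We call $t$ the *home period* of $i$. The binary variable $y_i$ will indicate whether $i$ is promoted in its home period.

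For $i=(v,\xi,t)$, let $i[m]=(v,-\xi,t-m)$. We use the convention $y_{i[m]}=0$ when $m\ge t$. For $\xi\in\{-1,1\}^k$, define $\xi^{uv}$ by $(\xi^{uv})_{\pi_{uv}(s)}=\xi_s$.

Draw a random pair of items $(i,j)$ as follows.

1. Choose $t\in[T]$ uniformly and $u\in U$ with probability proportional to its degree.
2. Choose two neighbors $v,v'$ of $u$ independently and uniformly.
3. Choose uniform vectors $\xi,\zeta\in\{-1,1\}^k$ whose coordinate pairs are independent and satisfy $\mathbb E\,\xi_s\zeta_s=\rho$.
4. Set $i=(v,\xi^{uv},t)$ and $j=(v',\zeta^{uv'},t)$.

The items $i$ and $j$ have the same marginal distribution, which we denote by $\omega$. For a weight $W>0$, define

$$\Phi(y)=\mathbb E\Big[\lambda y_i-y_i\Big(1-\prod_m g_m^{\,y_{i[m]}}\Big)\Big]-W\,\mathbb E\big[y_i(1-y_j)\big].\tag{5}$$

**Lemma 3.** *Fix $\mathbf g$, $n\ge2$, a positive $W\ge6\Lambda n$, and $\eta\in(0,1)$. There are $T$ and $\gamma\in(0,1/2)$, independent of $k$, such that:*

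(a) *if the game has value at least $1-\gamma$, then $\max\Phi\ge\lambda/2-W/(2n^2)-\eta$;*

(b) *if the game has value at most $\gamma$, then $\max\Phi\le\lambda/2-\psi+\eta$.*

The proof is in the appendix. The weight $W$ needs to grow only linearly in $n$, whereas the hidden calendar pays only $W/(2n^2)$.

### 4.2. Constructing the Demand Functions

Let the two prices be $1$ and $q$, and let the common cost be $c$, where $0<c<q<1$ are rational. Set $\theta=(q-c)/(1-q)$ and $g_m^i(q)=g_m$. Let $z_t^i$ indicate a promotion of item $i$ in period $t$.

Starting from $f=H=0$, we can add each of the following terms to the profit, with any weight $w\ge0$.

- An *exposed reward* $wz_t^iD_t^i$. Add $w/(q-c)$ to $f_t^i(q)$.
- A *plain reward* $wz_t^i$. Add $w/(q-c)$ to $H_t^{ii}(q)$.
- A *coupling* $w(1-z_t^i)(1-z_t^j)+\theta w$. If $j\ne i$, add $w/(1-q)$ to $H_t^{ji}(1)$, which contributes $w(\theta+1-z_t^i)(1-z_t^j)$. Then add the plain reward $\theta wz_t^j$. If $j=i$, instead add the constant $w/(1-q)$ to the function $H_t^{j'i}$ for one item $j'\ne i$.

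These operations preserve Assumption 1. For a rational weight $W\ge1-\lambda$, we build the instance in three steps.

1. In its home period, give each item $i$ an exposed reward of weight $\omega_i$ and a plain reward of weight $(W-1+\lambda)\omega_i$.
2. Couple each pair $(i,j)$ in its common home period with weight $W\Pr[(i,j)]$.
3. For each item $i$ with home period $t$ and each lag $m\le\min\{M,t-1\}$, add two terms of weight $\delta_m\omega_i$ in period $t-m$: a plain reward for $i$ and a coupling of $i$ with $i[m]$.

For fixed $k$ and $T$, the construction takes polynomial time.

**Lemma 4.** *This instance has $A=1$ and $OPT=K+\max\Phi$, where $K=(1+\theta)(W+\Lambda')$ and $\Lambda'\le\Lambda$ is the total coupling weight in step 3.*

**Proof.** The exposed rewards have total weight $\sum_i\omega_i=1$. Let $t(i)$ be the home period of $i$, and set $y_i=z^i_{t(i)}$. We apply the identities

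$$\mathbb E[(1-y_i)(1-y_j)]=1-\mathbb Ey_i-\mathbb E[y_i(1-y_j)],\qquad z+(1-z)(1-y)=1-y(1-z)$$

to steps 2 and 3, respectively. The profit becomes

$$K+\sum_i\omega_i\Big[\lambda y_i-y_i\big(1-D^i_{t(i)}\big)-\sum_{m}\delta_m\,y_{i[m]}\big(1-z^i_{t(i)-m}\big)\Big]-W\,\mathbb E[y_i(1-y_j)].$$

Fix $y$. The variable $z^i_{t(i)-m}$ appears only in the bracket of item $i$. If $y_{i[m]}=0$, setting this variable to zero is optimal. If $y_{i[m]}=1$, raising it to one removes a penalty of $\delta_m$ and lowers $D^i_{t(i)}$ by at most $\delta_m$. Hence $z^i_{t(i)-m}=y_{i[m]}$ is optimal, and the profit is then $K+\Phi(y)$. □

### 4.3. Proofs of the Lower Bounds

**Proof of Theorem 2.** Set $W=1+6\Lambda n$. Choose $n$ large and $\eta$ small so that $W/(2n^2)+2\eta<\varepsilon$. Take $T$ and $\gamma$ from Lemma 3, and then take $k$ from the Unique Games Theorem.

Consider a calendar whose profit is within $\psi-\varepsilon$ of $OPT$. By Lemma 4, in case (a) of Lemma 3 its profit exceeds $K+\lambda/2-\psi+\eta$. In case (b), no calendar has such a profit. Finding the calendar therefore distinguishes the two cases. □

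**Proof of Theorem 3.** By (3), we have $40\delta^2<\psi\le\delta/(2+2\sqrt R)$. This first gives $\delta<1/80$ and then $0<\delta<1/100$. Set

$$W=1-\lambda,\qquad n=\lfloor1/(7\delta)\rfloor,\qquad\eta=\delta^2,\qquad q=\tfrac12,\qquad c=\tfrac{1-\delta}2.$$

Then $\theta=\delta$, $\Lambda\le1.02\delta$, and $6\Lambda n<0.98\le W$, so Lemma 3 applies. Moreover, $n\ge1/(8\delta)$, so $W/(2n^2)\le32\delta^2$.

The plain rewards in step 1 vanish. The remaining plain rewards, including those inside couplings, have total weight at most $\Lambda+\theta(W+\Lambda)\le3\delta$. Replace each of them by an exposed reward of the same weight. The instance becomes pure. Because $R\le D_t^i\le1$, the profit of each calendar falls by an amount between $0$ and $3\delta^2$.

Let $P=K+\lambda/2-\psi+\delta^2$. Then

$$0<P\le(1+\delta)(1-\lambda+1.02\delta)+\lambda/2+\delta^2\le1+3\delta.$$

In case (b), we have $OPT\le P$. In case (a), we have $OPT\ge K+\lambda/2-36\delta^2=P+\psi-37\delta^2$. Because $\psi\le\delta/2$, the ratio between these bounds is at least

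$$1+\frac{\psi-37\delta^2}{1+3\delta}\ge1+\psi-37\delta^2-3\delta\psi>1+\psi-40\delta^2.\qquad\square$$

## 5. Insights

The bound $1/R$ depends only on the total strength of the dip. The threshold also depends on its timing.

**Proposition 1.**

(a) *We have $\psi(\mathbf g)=0$ if and only if all lags $m$ with $g_m<1$ are odd multiples of a common integer.*

(b) *If $M=2$, then $\psi(\mathbf g)=\min\{(1-g_1)/4,\ (1-g_2)/2\}$.*

(c) *For $R\in[1/e,1)$, the supremum of $\psi$ over real profiles of any length with product $R$ is $(1-\sqrt R)/2$. It is approached by dips that fade with the lag.*

### 5.1. When the Dip Makes Planning Hard

**Corollary 2.** *Fix $\mathbf g$, and consider the instances of model (1) that obey $\mathbf g$, satisfy Assumption 1, and have no business rules. If the condition in Proposition 1(a) holds, they can be solved exactly in polynomial time. Otherwise, they admit no polynomial-time approximation scheme unless P = NP.*

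**Proof.** The first claim follows from Theorem 1. For the second, the instances in the proof of Theorem 2 have $A=1$ and $OPT\le K+\lambda$, which is bounded by a constant. An approximation scheme would thus achieve an arbitrarily small additive error. □

In particular, a dip that lasts one period causes no loss, however strong it is. A dip that affects both of the next two periods rules out an approximation scheme, however weak it is.

### 5.2. How Much of the Original Bound Is Needed

For pure instances, Theorems 1 and 3 place the best polynomial-time ratio between $1+\psi-40\delta^2$ and $1+\psi/R$, unless P = NP. Both bounds equal $1+\psi+O(\delta^2)$ as $\delta\to0$, uniformly in $M$. By comparison, $1/R=1+\delta+O(\delta^2)$.

When $M=2$, Proposition 1(b) gives $\psi\le(\delta_1+\delta_2)/6$, with equality if $\delta_1=2\delta_2$. The best ratio for the worst such profile is therefore $1+\delta/6+O(\delta^2)$. Over all memory lengths, Proposition 1(c) gives $1+\delta/4+O(\delta^2)$. Because $\psi$ is continuous, restricting to rational profiles changes neither constant.

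Table 1 evaluates the guarantees for several profiles.

**Table 1.** Performance Guarantees with Two Periods of Memory

| $(g_1,g_2)$ | Bound $1/R$ | Ratio from Theorem 1 | Additive threshold $\psi$ |
|---|---|---|---|
| $(0.85,\ 1)$ | 1.176 | 1 | 0 |
| $(0.95,\ 0.975)$ | 1.080 | 1.013 | 0.0125 |
| $(0.85,\ 0.90)$ | 1.307 | 1.049 | 0.0375 |
| $(0.70,\ 0.85)$ | 1.681 | 1.126 | 0.0750 |

## 6. Conclusions

For substitutes in model (1) without business rules, the unavoidable additive error per unit of exposed profit equals the dip loss of one item promoted half of the time. A retailer attains this guarantee by computing a low-price calendar and a high-price calendar and switching the whole category between them.

Two questions remain. For the pure model, we determine the best ratio only to first order in the dip. In addition, our algorithm does not enforce promotion limits or no-touch constraints. The lower bounds continue to apply when such rules are allowed, because the rules can be chosen to be nonbinding, but the threshold may then be larger.

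## Appendix. Proofs

**Proof of Lemma 2.** Apply duality to the linear program (2). There are a rational $\lambda$ and a function $\varphi:\{0,1\}^M\to\mathbb R$ such that every sequence $x$ satisfies

$$\ell_t(x)\ge\psi+\lambda\big(x_t-\tfrac12\big)+\varphi(x_t,\dots,x_{t-M+1})-\varphi(x_{t-1},\dots,x_{t-M}).$$

The all-zero sequence gives $\lambda\ge2\psi\ge0$. The all-one sequence gives $\lambda\le2(\delta-\psi)\le2\delta$. Summing over $t$ proves the claim with $b=\max\varphi-\min\varphi$. □

**Proof of Lemma 3.** Let $F:\{-1,1\}^k\to[0,1]$ have Fourier coefficients $\hat F(S)$. Define

$$\mathrm{Inf}_s^{\le\Delta}(F)=\sum_{S\ni s,\ |S|\le\Delta}\hat F(S)^2,\qquad \mathbb S_\rho(F)=\mathbb E[F(\xi)F(\zeta)],$$

where $(\xi,\zeta)$ is as in Section 4.1. Each influence is convex in $F$ and at most one, and the influences sum to at most $\Delta$. Let $\Gamma_\rho(\mu)$ be the probability that two standard Gaussians with correlation $\rho$ both lie below their $\mu$-quantile.

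We use the Majority Is Stablest theorem (Mossel et al. 2010, Theorem 4.4) in the following form. *For $\rho\in[0,1)$ and $\eta'>0$, there are $\Delta\ge1$ and $\tau\in(0,1)$, independent of $k$, such that $\mathbb S_\rho(F)\le\Gamma_\rho(\mathbb EF)+\eta'$ whenever $\mathrm{Inf}_s^{\le\Delta}(F)\le\tau$ for all $s$.*

We also need the bound

$$\mu-\Gamma_\rho(\mu)\ge\mu(1-\mu)/n.\tag{A.1}$$

To prove it, take independent standard Gaussians $G,G'$ with $\mu$-quantile $\beta$. Set $G_r=G\cos\frac{r\pi}{2n}+G'\sin\frac{r\pi}{2n}$ for $r=0,\dots,n$. Then

$$\mu(1-\mu)=\Pr[G_0\le\beta<G_n]\le\sum_{r=1}^n\Pr[G_{r-1}\le\beta<G_r]=n\big(\mu-\Gamma_{\cos(\pi/2n)}(\mu)\big).$$

Inequality (A.1) follows because $\Gamma_\rho$ is nondecreasing in $\rho$ and $\rho=1-2/n^2\le\cos(\pi/2n)$.

Set $\eta'=\eta/(4W+4)$, and take $\Delta$ and $\tau$ as above. Choose $\gamma=\eta'\tau^2/(4\Delta)$ and a positive integer $T\ge2b/\eta$.

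*Part (a).* Let $\sigma$ satisfy at least a $1-\gamma$ fraction of the edges. Set $y_{(v,\xi,t)}=(1+\xi_{\sigma(v)})/2$. Then $\mathbb Ey_i=1/2$. Moreover, $y_i=1$ implies $y_{i[m]}=0$ for all $m$, so the first expectation in (5) equals $\lambda/2$.

With probability at least $1-2\gamma$, both sampled edges are satisfied. Given such edges, $y_i(1-y_j)=1$ exactly when $\xi_{\sigma(u)}=1$ and $\zeta_{\sigma(u)}=-1$. This event has probability $(1-\rho)/4=1/(2n^2)$. Thus,

$$\Phi(y)\ge\frac\lambda2-\frac W{2n^2}-2W\gamma\ge\frac\lambda2-\frac W{2n^2}-\eta.$$

*Part (b).* Fix any $y$. Averaging over the neighbors $v$ of $u$, define

$$Y_{v,t}(\xi)=y_{(v,\xi,t)},\qquad F_{u,t}(\xi)=\mathbb E_{v}\,Y_{v,t}(\xi^{uv}),\qquad\mu_{u,t}=\mathbb EF_{u,t}.$$

Let $\nu=\mathbb E_{u,t}[\mu_{u,t}(1-\mu_{u,t})]$.

*Step 1: Few functions have an influential coordinate.* Fix $t$. Call $u$ *bad* if $\mathrm{Inf}_s^{\le\Delta}(F_{u,t})>\tau$ for some $s$, and give each bad $u$ such a label $s$. By convexity, at least a $\tau/2$ fraction of its neighbors $v$ satisfy $\mathrm{Inf}^{\le\Delta}_{\pi_{uv}(s)}(Y_{v,t})\ge\tau/2$.

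Each $v$ has at most $2\Delta/\tau$ labels with influence at least $\tau/2$. Choose one of them uniformly, if there is one, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\Pr[u\text{ is bad}]\cdot\tau^2/(4\Delta)$. The game has value at most $\gamma$, so $\Pr[u\text{ is bad}]\le\eta'$.

*Step 2: Splitting a group is costly.* By construction,

$$\mathbb E[y_i(1-y_j)]=\mathbb E_{u,t}\big[\mu_{u,t}-\mathbb S_\rho(F_{u,t})\big].$$

The quantity in brackets is always nonnegative. If $u$ is not bad for $t$, then Majority Is Stablest and (A.1) show that it is at least $\mu_{u,t}(1-\mu_{u,t})/n-\eta'$. Therefore,

$$\mathbb E[y_i(1-y_j)]\ge\nu/n-2\eta'.\tag{A.2}$$

*Step 3: Each group behaves like one item.* Set $x_t^u=1$ if $\mu_{u,t}>1/2$. Set $x_t^u=0$ otherwise, including for $t\le0$. For a uniform edge $uv$ and a uniform $\xi$, let

$$e_t=\Pr[Y_{v,t}(\xi)\ne x_t^u]=\mathbb E_u\min\{\mu_{u,t},1-\mu_{u,t}\}.$$

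This probability is unchanged if $\xi$ is replaced by $-\xi$. Also, $\frac1T\sum_te_t\le2\nu$.

In the first expectation of (5), draw $i=(v,\xi,t)$ using such an edge. Replace $y_i$ by $x_t^u$ and each $y_{i[m]}$ by $x_{t-m}^u$. Changing $y_i$ changes the integrand by at most $\max\{\lambda,\delta\}\le2\Lambda$. Changing $y_{i[m]}$ changes it by at most $\delta_m$. With $e_t=0$ for $t\le0$, the expectation thus changes by at most

$$\frac1T\sum_{t=1}^T\Big(2\Lambda e_t+\sum_m\delta_me_{t-m}\Big)\le6\Lambda\nu.$$

After the replacement, it equals $\mathbb E_u\frac1T\sum_t(\lambda x_t^u-\ell_t(x^u))$. Lemma 2 and (A.2) now give

$$\Phi(y)\le\frac\lambda2-\psi+\frac bT+\Big(6\Lambda-\frac Wn\Big)\nu+2W\eta'\le\frac\lambda2-\psi+\eta.\qquad\square$$

**Proof of Proposition 1.** We view a periodic sequence as a stationary process by shifting it uniformly at random.

(a) Suppose that all lags with $g_m<1$ are odd multiples of $r$. Alternating blocks of $r$ ones and $r$ zeros then has no loss.

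Conversely, zero loss requires $x_tx_{t-m}=0$ almost surely whenever $g_m<1$. Both variables have mean $1/2$, so $x_{t-m}=1-x_t$ almost surely. If the condition fails, two such lags contain different powers of two. Their least common multiple $r$ is an odd multiple of one and an even multiple of the other. This gives both $x_{t-r}=1-x_t$ and $x_{t-r}=x_t$, a contradiction.

(b) The periodic patterns $0011$ and $01$ lose $\delta_1/4$ and $\delta_2/2$ per period, respectively.

For the lower bound, let $\alpha=\Pr[x_0=x_{-1}=1]$. Because the mean is $1/2$, two consecutive zeros also have probability $\alpha$. Hence the pattern $101$ has probability at least $(1/2-\alpha)-\alpha$. With $s=\min\{\delta_1/2,\delta_2\}$, we obtain

$$\mathbb E\,\ell_0\ge\delta_1\alpha+\delta_2\Pr[101]\ge2s\alpha+s\big(\tfrac12-2\alpha\big)=s/2.$$

(c) The upper bound is (3). For the lower bound, let

$$L=\ln(1/R)\le1,\qquad h_M=\sum_{m\le M}\frac1m,\qquad\beta_m=\frac1{mh_M},\qquad g_m=R^{\beta_m}.$$

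Take any process that is feasible in (2). Set $X_t=x_t-1/2$ and $S=\sum_m\beta_mX_{-m}$. Then $\prod_mg_m^{x_{-m}}=\sqrt R\,e^{-LS}$, where $|S|\le1/2$ and $\mathbb ES=0$. Using $e^{-s}\le1-s+s^2$ for $|s|\le1$, together with $L^2\le L$, we get

$$\mathbb E\big[x_0e^{-LS}\big]\le\tfrac12+L\,\mathbb E\big[S^2-X_0S\big].$$

Let $\hat\beta(\vartheta)=\sum_m\beta_me^{\mathrm im\vartheta}$. The last expectation is the integral of $|\hat\beta|^2-\operatorname{Re}\hat\beta$ against the spectral measure of $X$, which has total mass $1/4$.

The partial sums of $\sum\cos(m\vartheta)/m$ are uniformly bounded below, and those of $\sum\sin(m\vartheta)/m$ are uniformly bounded (Zygmund 2002, Chapter V). Thus, $-O(1/h_M)\le\operatorname{Re}\hat\beta\le1$ and $|\operatorname{Im}\hat\beta|=O(1/h_M)$. The integrand is therefore at most $O(1/h_M)$, and

$$\psi(\mathbf g)\ge\frac{1-\sqrt R}{2}-O(1/h_M).$$

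Letting $M\to\infty$ completes the proof. □
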